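\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\stackrel{\mathcal{L}}{=}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[The limits of the Scaling technique]{Compound Wishart Matrices and Risk Underestimation: The Limits of the Scaling Technique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

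\begin{abstract}
Let $\hS$ be a weighted sample covariance matrix of $T$ independent $N(0,\Sigma)$ returns on $n\ge2$ assets, with a nonnegative weighting matrix of rank at least $n+2$. Then $E(\hS)=\Sigma$ and $E(\hS^{-1})=\beta\Sigma^{-1}$ for a scalar $\beta$. Collins, McDonald and Saad correct the predicted risk of the optimal portfolio by scaling, which transfers the bias $\beta$ to the fixed portfolios. We determine how much is gained by allowing an arbitrary positive definite function $\tS$ of $\hS$. If $E(\tS)\preceq a\Sigma$ and $E(\tS^{-1})\preceq b\Sigma^{-1}$ for all $\Sigma$, then $\sqrt{ab}\ge\sqrt\beta$ when $\beta\le4$, and $\sqrt{ab}\ge2+\log(\beta/4)$ when $\beta>4$. Thus scaling is exactly minimax whenever $\beta\le 4$. If $n/T\to r\in(0,1)$ and the weights have bounded condition number and a limiting distribution, an explicit estimator attains the bound in the limit, and the bound persists up to any $\eps>0$ for $\Sigma$ with condition number at most a constant independent of $n$. For equal weights we find the exact minimax value over all estimators, and scaling is minimax if and only if $4n\le 3T-2$.
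\end{abstract}

\maketitle

\section{Introduction}

A risk manager normally keeps one estimate of the covariance matrix and uses it for many purposes. It gives the risk of the portfolios that are already held, and it gives the smallest risk available under a budget, a target return or a ban on short sales. Estimation noise treats these uses differently. The sample covariance matrix is right on average for a fixed portfolio, but it is too optimistic for an optimized one.

In what follows there are $n$ assets and $T$ independent Gaussian observations of their returns. Pafka and Kondor \cite{PK} and El Karoui \cite{EK} found that the maximum likelihood estimator (MLE) understates the optimal risk by the factor $1/\sqrt{1-n/T}$. Collins, McDonald and Saad \cite{CMS} considered weighted estimators $\hS$, such as the exponentially weighted moving average (EWMA). These are compound Wishart matrices. They observed that, by orthogonal invariance, the squared ratio $Q$ of the True to the Predicted risk has a mean $\beta$ which does not depend on $\Sigma$. Their Scaling technique multiplies the Predicted risk by $\sqrt\beta$. They report that it does better in simulations than filtering the eigenvalues, and they end by proposing a search for better estimators of $\Sigma^{-1}$.

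Viewed as a change of the covariance estimator, scaling has a price. The matrix $\beta\hS$ overstates the risk of every fixed portfolio by the same factor $\sqrt\beta$. That optimized and fixed portfolios need different corrections was stressed by Shepard \cite{Sh}, and Menchero, Wang and Orr \cite{MWO} adjust the eigenvalues individually in order to build the correction into the matrix. Scalar correction is also the standard remedy for the bias of an inverse in randomized linear algebra \cite{DLDM}. It is therefore natural to ask whether a nonlinear correction can remove the underestimation at a lower price.

We show that the answer is governed by the function
\begin{equation}\label{Psi}
\Psi(\beta)=\begin{cases}\sqrt\beta, & \beta\le4,\\ 2+\log(\beta/4), & \beta>4.\end{cases}
\end{equation}
For every $n\ge2$ and every nonnegative weighting matrix of rank at least $n+2$, no correction computed from $\hS$ can bring the worst-case price below $\Psi(\beta)$ (Theorem \ref{thm:main}). So the Scaling technique cannot be improved as long as the risk is underestimated by a factor of at most two. If $n/T\to r\in(0,1)$ and the weights have bounded condition number and a limiting distribution, then $\Psi(\beta)$ is attained in the limit, and beyond the factor two the square root can be replaced by a logarithm. In this regime the lower bound also holds, up to $\eps$, with probability bounded away from zero and for covariance matrices of bounded condition number (Theorem \ref{thm:asymptotic}).

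Our corrections reweight the columns of a Cholesky factor. Such estimators, and the use of the triangular group to prove minimaxity, are due to James and Stein \cite{JS}; see also \cite{EO}. The closest earlier criterion that we know is the symmetric loss $\Tr(\tS\Sigma^{-1})+\Tr(\tS^{-1}\Sigma)-2n$, studied for Wishart matrices by Kubokawa and Konno \cite{KK}. It averages over directions where we take the worst direction. To our knowledge, neither the threshold $\beta=4$ nor a bound that depends on the weights only through $\beta$ has appeared before. For a Wishart matrix the Cholesky factor has independent entries with known laws. For a compound Wishart matrix this description is unavailable, and we replace it by a coupling that follows from orthogonal invariance alone (Lemma \ref{lem:coupling}).

Section \ref{sec:prelim} states the problem and collects the tools. Section \ref{sec:main} contains the main results and their proofs. In Section \ref{sec:applications} we solve the problem exactly for the MLE and asymptotically for the EWMA.

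\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We write $\Tr$ for the trace, $\tr$ for the normalized trace, $\|\cdot\|$ for the operator norm and $\preceq$ for the usual order on symmetric matrices. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis. For $J\subset[n]=\{1,\dots,n\}$, $P_J$ is the orthogonal projection onto the coordinate subspace $\R^J$. The Cholesky factor of a positive definite matrix $A$ is the lower triangular matrix $L$ with positive diagonal such that $A=LL^t$.

\subsection{Compound Wishart matrices and the bias factor}

Throughout, $n\ge2$ and $B$ is a known $T\times T$ positive semidefinite matrix of rank at least $n+2$. The returns are $Y=X\Sigma^{1/2}$, where $X$ is a $T\times n$ matrix of independent $N(0,1)$ variables and $\Sigma$ is positive definite. Put
\[
\hS=\frac{Y^tBY}{\Tr(B)}=\Sigma^{1/2}A\Sigma^{1/2},\qquad A=\frac{X^tBX}{\Tr(B)}.
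\]
The matrix $A$ is orthogonally invariant, that is, $OAO^t\law A$ for every orthogonal $O$. Hence $\hS\law GAG^t$ whenever $GG^t=\Sigma$. Since $A$ dominates a positive multiple of a Wishart matrix with $n+2$ degrees of freedom, its inverse is integrable. Thus
\[
E(A)=I_n,\qquad E(A^{-1})=\beta I_n
\]
for a finite number $\beta\ge1$, the \emph{bias factor}.

\begin{remark}\label{rem:formula}
In \cite{CMS} the bias factor is evaluated as $\Tr(B)\Tr(B^{-1})/(T(T-n-1))$. This is correct for $B=I_T$ but not in general. For $B=\diag(1,\dots,1,\eps)$ and $T>n+3$ the expression diverges as $\eps\to0$, while discarding the last observation shows that $\beta\le T/(T-n-2)$. We do not use that formula.
\end{remark}

\subsection{Definition of the Problem}

A \emph{correction} is a positive definite matrix $\tS$ which is a measurable function of $\hS$ and, possibly, of an independent random variable $\omega$. It may depend on $B$. A \emph{constraint set} is a nonempty, nonrandom, closed convex set $K\subset\R^n$ with $0\notin K$. The squared ratio of the True to the Predicted risk under $K$ is
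\[
Q_K=\frac{\min_{x\in K}x^t\Sigma x}{\min_{x\in K}x^t\tS x}.
\]
The ratio $Q$ of \cite{CMS} corresponds to $\tS=\hS$ and $K=\{x:\sum_i x_i=1\}$. As there, the True risk is the risk of the true optimal portfolio, not the out-of-sample risk of the estimated one.

\begin{defn}
The \emph{distortion} of a correction and the \emph{minimax distortion} are
\[
\Delta(\tS)=\sup_{\Sigma,K}\max\{E(Q_K),E(Q_K^{-1})\},\qquad \Delta_*=\inf_{\tS}\Delta(\tS).
\]
\end{defn}

Note that one matrix $\tS$ has to serve all constraint sets. The worst sets are points and hyperplanes.

\begin{lem}\label{lem:reduction}
For all $\Sigma$ and $K$ there are nonzero vectors $w,\mu$ such that, for every positive definite $\tS$,
\[
Q_K^{-1}\le\frac{w^t\tS w}{w^t\Sigma w},\qquad Q_K\le\frac{\mu^t\tS^{-1}\mu}{\mu^t\Sigma^{-1}\mu}.
\]
The first relation is an equality for $K=\{w\}$, and the second for $K=\{x:\mu^tx=1\}$. Consequently $\Delta(\tS)$ is the least $\Delta$ such that
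\begin{equation}\label{loewner}
E(\tS)\preceq\Delta\Sigma\quad\text{and}\quad E(\tS^{-1})\preceq\Delta\Sigma^{-1}\qquad\text{for all }\Sigma.
\end{equation}
\end{lem}

\begin{proof}
Let $w$ minimize $x^t\Sigma x$ on $K$. The first inequality follows from $w\in K$. Put $\mu=\Sigma w/(w^t\Sigma w)$, so that $\mu^t\Sigma^{-1}\mu=1/(w^t\Sigma w)$. The optimality of $w$ gives $\mu^tx\ge1$ on $K$. By the Cauchy--Schwarz inequality, $x^t\tS x\ge1/(\mu^t\tS^{-1}\mu)$ on $K$, which is the second inequality. On the hyperplane $\mu^tx=1$ this last bound is attained.
\end{proof}

In particular $\Delta(c\hS)=\max\{c,\beta/c\}$, and the best multiple of $\hS$ has distortion $\sqrt\beta$. Since any correction can be rescaled, $\Delta_*$ is also the infimum of $\sqrt{ab}$ over all corrections with $E(\tS)\preceq a\Sigma$ and $E(\tS^{-1})\preceq b\Sigma^{-1}$ for all $\Sigma$. Taking $b=1$, we see that $\Delta_*$ is the lowest price in the sense of the Introduction.

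\subsection{Moments of the Cholesky factor}

Let $L$ be the Cholesky factor of $A$ and let $N=(L^t)^{-1}$, so that $N$ is upper triangular and $A^{-1}=NN^t$. For $j\in[n]$ put
\[
s_j=E(L_{jj}^2),\quad \beta_j=E(L_{jj}^{-2}),\quad u_j=s_j-s_{j+1},\quad v_j=\beta_j-\beta_{j-1},
\]
where $s_{n+1}=\beta_0=0$. Then $s_1=1$ and $\beta_n=\beta$, and $\beta_j$ is the bias factor for $j$ assets. For $d\in(0,\infty)^n$ define
\begin{equation}\label{ab}
a_i(d)=\sum_{j<i}u_jd_j+s_id_i,\qquad b_i(d)=\frac{\beta_i}{d_i}+\sum_{j>i}\frac{v_j}{d_j},
\end{equation}
and let $a(d)=\max_ia_i(d)$ and $b(d)=\max_ib_i(d)$. We shall also use
\[
S_k=LP_{\{k,\dots,n\}}L^t,\qquad S'_k=NP_{[k]}N^t.
\]
Apart from zero rows and columns, $S'_k$ is the inverse of the leading $k\times k$ block of $A$, and $S_k$ is the inverse of the block of $A^{-1}$ indexed by $\{k,\dots,n\}$.

\begin{lem}\label{lem:moments}
We have $E(L_{ij}^2)=u_j$ for $i>j$ and $E(N_{ij}^2)=v_j$ for $i<j$. In particular $(s_j)$ is nonincreasing and $(\beta_j)$ is nondecreasing. For $j\ne k$ we have $E(L_{ij}L_{ik})=E(N_{ij}N_{ik})=0$. If $D=\diag(d)$, then
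\[
E(LDL^t)=\diag(a_i(d)),\qquad E(ND^{-1}N^t)=\diag(b_i(d)).
\]
\end{lem}

\begin{proof}
The nonzero blocks of $S_k$ and $S_k'$ are orthogonally invariant, with $(k,k)$ entries $L_{kk}^2$ and $L_{kk}^{-2}$. Hence $E(S_k)=s_kP_{\{k,\dots,n\}}$ and $E(S'_k)=\beta_kP_{[k]}$. Taking differences in $k$ gives the means of $Le_je_j^tL^t$ and $Ne_je_j^tN^t$, and with them every assertion except the one on mixed moments. That one holds because $\cE L\cE\law L$ and $\cE N\cE\law N$ for every diagonal matrix $\cE$ of signs.
\end{proof}

\subsection{Large dimensions}

The asymptotic statements are made under the following assumption.
\begin{enumerate}
\item[(R)] We have $n,T\to\infty$ and $n/T\to r\in(0,1)$. With the normalization $\tr(B)=1$, the eigenvalues of $B$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to a law $\nu$.
\end{enumerate}
For $0\le y<1$ define $\zeta(y)\ge0$ and $\varphi(y)$ by
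\begin{equation}\label{MP}
\int\frac{t\,\zeta(y)}{1+t\,\zeta(y)}\,d\nu(t)=y,\qquad \varphi(y)=\int\frac{t}{1+t\,\zeta(y)}\,d\nu(t).
\end{equation}
Then $\varphi$ is smooth and positive, $\varphi(0)=1$, $\varphi'<0$, and $\varphi(y)=y/\zeta(y)$ for $y>0$. Put $\beta_\infty=1/\varphi(r)$.

We need two Gaussian estimates \cite[Section 10]{HMT}. For $t\ge1$ and $T\ge n+4$,
\begin{gather*}
\Pr\big(\|X\|>\sqrt T+\sqrt n+t\big)\le e^{-t^2/2},\\
\Pr\Big(\|(X^tX)^{-1}\|^{1/2}>\frac{e\,t\sqrt T}{T-n+1}\Big)\le t^{-(T-n+1)}.
\end{gather*}
Under (R) they show that $\|A\|$ and $\|A^{-1}\|$ are bounded in $L^2$. They also give a constant $C_0$ such that $\Pr(A\in\cG)\to1$, where $\cG$ is the set of symmetric matrices with spectrum in $[C_0^{-1},C_0]$. On $\cG$, the matrices $S_k$ and $S'_k$ are $C_0^4$-Lipschitz functions of $A$ in the operator norm, and their nonzero blocks have spectrum in $[C_0^{-1},C_0]$. The next lemma is standard; for part (ii) compare \cite{EK}.

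\begin{lem}\label{lem:standard}
Assume \textup{(R)}.
\begin{enumerate}
\item[(i)] Let $f$ be real valued and $C_1$-Lipschitz on $\cG$ in the operator norm. There is a number $c_f$ such that, for all $\eps>0$,
\[
\Pr\big(A\in\cG,\ |f(A)-c_f|>\eps\big)\le2e^{-c_1n\eps^2},
\]
where $c_1>0$ depends only on $C_1$ and the data in \textup{(R)}. If also $|f(A)|\le C_1(\|A\|+\|A^{-1}\|)$ everywhere, then $f(A)-E(f(A))\to0$ in probability, uniformly in $f$.
\item[(ii)] Uniformly in $j\in[n]$, $s_j-\varphi(j/T)\to0$ and $\beta_j-1/\varphi(j/T)\to0$. In particular $\beta\to\beta_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) On $\{X:A\in\cG\}$, the map $X\mapsto f(A)$ is Lipschitz in the Frobenius norm with constant $2C_1(C_0\|B\|/T)^{1/2}$. Extend it to all $X$ with the same constant and apply Gaussian concentration. The second statement follows by uniform integrability.

(ii) Let $j/T\to y\in(0,r]$, and let $A_j$ be the leading $j\times j$ block of $A$. By the Marchenko--Pastur theorem in the form of \cite{SB}, the spectral distribution of $(T/j)A_j$ converges almost surely to a law whose Stieltjes transform $\mathfrak m$ satisfies
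\[
z=-\frac1{\mathfrak m(z)}+\frac1y\int\frac{t\,d\nu(t)}{1+t\,\mathfrak m(z)}\qquad(\operatorname{Im}z>0).
\]
This law is supported away from zero, and letting $z\to0$ gives $\mathfrak m(0)=\zeta(y)$. By uniform integrability, $\beta_j=E(\tr(A_j^{-1}))\to\zeta(y)/y$. Part (i) applies to $L_{jj}^{-2}=(S'_j)_{jj}$, so $L_{jj}^2\to\varphi(y)$ in probability. As $L_{jj}^2\le\|A\|$, we get $s_j\to\varphi(y)$. The case $y=0$ follows from monotonicity in $j$, from $s_j\le1\le\beta_j$ and from $\varphi(0)=1$.
\end{proof}

\section{Main Results}\label{sec:main}

We first reduce the search over all corrections to a problem in $n$ variables. Let $\widehat L$ be the Cholesky factor of $\hS$, and for $d\in(0,\infty)^n$ put
\[
\tS_d=\widehat L\diag(d)\widehat L^t.
\]
Constant vectors $d$ give the Scaling technique.

\begin{prop}\label{prop:HS}
We have $\Delta(\tS_d)=\max\{a(d),b(d)\}$ and
\[
\Delta_*=\min_d\Delta(\tS_d)=\min_d\sqrt{a(d)b(d)}=\frac12\min_d\big(a(d)+b(d)\big).
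\]
\end{prop}

\begin{proof}
Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. If $\Sigma=GG^t$ with $G\in\mathcal T$, then $\widehat L\law GL$. So the first formula follows from Lemmas \ref{lem:reduction} and \ref{lem:moments}. The three minima agree because $a$ and $b$ are homogeneous of degrees $1$ and $-1$. They are attained because $a(d)\ge s_id_i$ and $b(d)\ge\beta_i/d_i$ for all $i$.

It remains to match an arbitrary correction $\tS$ of finite distortion $\Delta$ by some $\tS_d$. We use the Hunt--Stein argument. Write $\tS=\widehat L\,H(\widehat L,\omega)\widehat L^t$. By \eqref{loewner}, for every $G\in\mathcal T$,
\begin{equation}\label{HS}
E\big(L\,H(GL,\omega)L^t\big)\preceq\Delta I_n,\qquad E\big(N\,H(GL,\omega)^{-1}N^t\big)\preceq\Delta I_n.
\end{equation}
The group $\mathcal T$ is solvable, hence amenable, and so it has Reiter's property \cite{BM}: there are random elements $G_k$ of $\mathcal T$ such that, for each fixed $\ell\in\mathcal T$, the total variation distance between the laws of $G_k\ell$ and $G_k$ tends to zero. Take $G_k$ independent of $(L,\omega)$ and put $H_k=H(G_kL,\omega)$.

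The function $\Tr(M+M^{-1})$ has compact sublevel sets in the open cone of positive definite matrices. By \eqref{HS}, the matrices $LH_kL^t$ are therefore tight in this cone, and so are the $H_k$. Along a subsequence, $(L,H_k)$ converges in law to a pair $(L,H)$ with $H$ positive definite. By dominated convergence, the total variation distance between $(L,H_k)$ and $(L,H(G_k,\omega))$ tends to zero. Hence $H$ is independent of $L$.

Fatou's lemma gives $E((LHL^t)_{ii})\le\Delta$ and $E((NH^{-1}N^t)_{ii})\le\Delta$. Condition on $H$, and use Lemma \ref{lem:moments} together with $(H^{-1})_{jj}\ge1/H_{jj}$. This yields
\[
E\big(a_i(H_{11},\dots,H_{nn})\big)\le\Delta,\qquad E\big(b_i(H_{11},\dots,H_{nn})\big)\le\Delta .
\]
In particular $d_j=E(H_{jj})$ is finite. Since $a_i$ is linear and $b_i$ is convex, $a(d)\le\Delta$ and $b(d)\le\Delta$.
\end{proof}

The coefficients of this problem depend on $B$ in a complicated way. The next theorem bounds its value from below in terms of $\beta$ alone. Put $\gamma=\max_js_j\beta_j\ge1$ and
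\begin{equation}\label{clip}
d^\circ_j=\begin{cases}\sqrt\beta,&\beta\le4,\\ \min\{\max\{\beta_j,2\},\beta/2\},&\beta>4.\end{cases}
\end{equation}

\begin{theo}\label{thm:main}
Let $n\ge2$ and let $B$ be positive semidefinite of rank at least $n+2$. Then, with $\Psi$ as in \eqref{Psi},
\[
\Psi(\beta)\le\Delta_*\le\min\big\{\sqrt\beta,\ \sqrt\gamma\,\Psi(\beta)\big\}.
\]
Moreover $a(d^\circ)\le\gamma\Psi(\beta)$ and $b(d^\circ)\le\Psi(\beta)$. In particular, if $\beta\le4$, then $\sqrt\beta\,\hS$ is minimax among all corrections.
\end{theo}

Two lemmas are needed for the proof. The first represents the sequences $(s_j)$ and $(\beta_j)$ by one decreasing process.

\begin{lem}\label{lem:coupling}
There are random variables $g_1\ge\dots\ge g_{n-1}>0$ such that
\begin{equation}\label{coupling}
s_{j+1}=E(g_j),\qquad \beta_j=E(g_j^{-1})\qquad(1\le j<n).
\end{equation}
\end{lem}

\begin{proof}
For $j<n$, let $C_j$ be the $2\times2$ block of $S_j$ indexed by $\{n-1,n\}$, and put $g_j=\sqrt{\det C_j}$. The matrices $C_j$ are positive definite and nonincreasing in $j$, so $g_1\ge\dots\ge g_{n-1}>0$.

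The nonzero block of $S_j$ is orthogonally invariant. Hence $C_j$ is orthogonally invariant, and it has the same law as the block of $S_j$ indexed by $\{j,j+1\}$. The latter has first entry $L_{jj}^2$ and determinant $L_{jj}^2L_{j+1,j+1}^2$. If $\chi$ denotes the first entry of $C_j$, it follows that
\[
(L_{jj}^2,\,L_{j+1,j+1}^2)\law(\chi,\,g_j^2/\chi).
\]
Given the eigenvalues $\ell_1,\ell_2$ of $C_j$, the mean of $1/\chi$ is
\[
\frac1{2\pi}\int_0^{2\pi}\frac{d\phi}{\ell_1\cos^2\phi+\ell_2\sin^2\phi}=\frac1{\sqrt{\ell_1\ell_2}}=\frac1{g_j}.
\]
Both identities in \eqref{coupling} follow.
\end{proof}

\begin{lem}\label{lem:key}
Let $n\ge2$, and let $1=s_1\ge\dots\ge s_n>0$ and $0<\beta_1\le\dots\le\beta_n$ be any numbers which satisfy \eqref{coupling} for some random variables $g_1\ge\dots\ge g_{n-1}>0$. Define $u_j$, $v_j$, $a$ and $b$ from them as before. Then
\[
a(d)+b(d)\ge2\Psi(\beta_n)\qquad\text{for all }d\in(0,\infty)^n.
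\]
\end{lem}

\begin{proof}
Let $d_-=\min_jd_j$, $d_+=\max_jd_j$ and $\tau=\log(d_+/d_-)$. Evaluate $a_i$ at an index where $d_i=d_+$, and $b_i$ at an index where $d_i=d_-$. Since $s_i=\sum_{j\ge i}u_j$ and $\beta_i=\sum_{j\le i}v_j$, we obtain
\begin{equation}\label{F}
\begin{gathered}
a(d)+b(d)\ge F(d_-,d_2,\dots,d_{n-1},d_+),\\
\text{where}\quad F(x)=\sum_{j=1}^n\Big(u_jx_j+\frac{v_j}{x_j}\Big).
\end{gathered}
\end{equation}
Define $f$ on $(0,\infty)$ by
\[
f(1/d_+)=0,\qquad f'(x)=\min_{d_-\le t\le d_+}\Big(t+\frac1{tx^2}\Big).
\]
For $1<j<n$, the representation \eqref{coupling} gives
\begin{equation}\label{step}
u_jd_j+\frac{v_j}{d_j}=E\int_{g_j}^{g_{j-1}}\Big(d_j+\frac1{d_jx^2}\Big)dx\ge E\big(f(g_{j-1})-f(g_j)\big).
\end{equation}
We have $f(x)=2\log(d_+x)$ on $[1/d_+,1/d_-]$. To the left and to the right of this interval, $f$ coincides respectively with
\[
f_0(x)=d_+x-\frac1{d_+x}\qquad\text{and}\qquad f_1(x)=2\tau+d_-x-\frac1{d_-x}.
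\]
Since $f'\le f_0'$ and $f'\le f_1'$ everywhere, it follows that $f_1\le f\le f_0$ on $(0,\infty)$. Summing \eqref{step}, we get
\begin{align*}
\sum_{1<j<n}\Big(u_jd_j+\frac{v_j}{d_j}\Big)&\ge E\big(f_1(g_1)-f_0(g_{n-1})\big)\\
&=2\tau+s_2d_--\frac{\beta_1}{d_-}-s_nd_++\frac{\beta_{n-1}}{d_+}.
\end{align*}
This holds also for $n=2$, when the sum is empty. The terms $j=1$ and $j=n$ in \eqref{F} contribute
\[
(1-s_2)d_-+\frac{\beta_1}{d_-}+s_nd_++\frac{\beta_n-\beta_{n-1}}{d_+}.
\]
Therefore
\[
a(d)+b(d)\ge2\tau+d_-+\frac{\beta_n}{d_+}\ge2\big(\tau+\sqrt{\beta_n}\,e^{-\tau/2}\big).
\]
Over $\tau\ge0$, the last expression is smallest at $\tau=\max\{0,\log(\beta_n/4)\}$, where it equals $2\Psi(\beta_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound follows from Proposition \ref{prop:HS} and Lemmas \ref{lem:coupling} and \ref{lem:key}. The constant vector $d_j=\sqrt\beta$ has $a(d)=b(d)=\sqrt\beta$. This gives $\Delta_*\le\sqrt\beta$ and settles the case $\beta\le4$.

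Let $\beta>4$ and $d=d^\circ$. This vector is nondecreasing, $d_n=\beta/2$, and $2\le d_1\le2\gamma$ because $\beta_1=s_1\beta_1\le\gamma$. From \eqref{ab} we have $a_1=d_1$, $b_n=2$ and
\begin{equation}\label{increments}
a_{j+1}-a_j=s_{j+1}(d_{j+1}-d_j),\qquad b_j-b_{j+1}=\beta_j\Big(\frac1{d_j}-\frac1{d_{j+1}}\Big).
\end{equation}
If $d_j<d_{j+1}$, then \eqref{clip} gives $\beta_j\le d_j$ and $\beta_{j+1}\ge d_{j+1}$, so that $s_{j+1}\le\gamma/d_{j+1}$. Also
\[
\sum_{j<n}\Big(1-\frac{d_j}{d_{j+1}}\Big)\le\log\frac{d_n}{d_1}\le\log\frac\beta4.
\]
Hence $a(d)\le2\gamma+\gamma\log(\beta/4)$ and $b(d)\le2+\log(\beta/4)$. Proposition \ref{prop:HS} now gives $\Delta_*\le\sqrt\gamma\,\Psi(\beta)$.
\end{proof}

\begin{remark}
The proofs of Proposition \ref{prop:HS} and Theorem \ref{thm:main} use only that $A$ is positive definite and orthogonally invariant, with $E(A)=I_n$ and an integrable inverse. They therefore apply to corrections of $\hS$ when the returns are elliptical, or Gaussian with a separable serial correlation, provided the law of $A$ is known and meets these conditions.
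\end{remark}

\begin{remark}
The matrix $\tS_d=\tS_d(\hS)$ depends on the order of the assets. Following Takemura \cite{Ta}, one may replace it by the average of $O^t\,\tS_d(O\hS O^t)\,O$ over the orthogonal group. Each term has the same distortion, and \eqref{loewner} is preserved by averaging because inversion is operator convex. The average is orthogonally equivariant, so it has the same eigenvectors as $\hS$. Thus $\Delta_*$ is always attained by a correction that changes only the eigenvalues.
\end{remark}

Theorem \ref{thm:main} leaves open whether the lower bound is caused by rare events, or by nearly singular covariance matrices. Under (R) we show that neither is needed, and that the bound is sharp.

\begin{theo}\label{thm:asymptotic}
Assume \textup{(R)}, put $\Psi_\infty=\Psi(\beta_\infty)$, and let $\eps>0$.
\begin{enumerate}
\item[(i)] Both $\Delta_*$ and $\Delta(\tS_{d^\circ})$ converge to $\Psi_\infty$. For the correction $\tS_{d^\circ}$,
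\[
\sup_{\Sigma,K}\Pr\big(\max\{Q_K,Q_K^{-1}\}>\Psi_\infty+\eps\big)\longrightarrow0.
\]
\item[(ii)] There are $M<\infty$ and $p_0>0$, depending only on $\eps$ and the data in \textup{(R)}, such that for all large $n$ every correction satisfies
\begin{gather*}
\sup\ \max\{E(Q_K),E(Q_K^{-1})\}\ge\Psi_\infty-\eps,\\
\sup\ \Pr\big(\max\{Q_K,Q_K^{-1}\}\ge\Psi_\infty-\eps\big)\ge p_0.
\end{gather*}
Both suprema are over all $K$ and all $\Sigma$ with $\|\Sigma\|\,\|\Sigma^{-1}\|\le M$.
\end{enumerate}
In particular, scaling is asymptotically minimax if and only if $\beta_\infty\le4$.
\end{theo}

For part (ii) we rotate at random a matrix with finitely many well separated eigenvalues. In fixed dimension, the link between infinitely dispersed eigenvalues and the Cholesky factor was studied by Takemura and Sheena \cite{TS}. The following lemma allows us to keep the dispersion bounded as $n$ grows.

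\begin{lem}\label{lem:window}
Assume \textup{(R)}. For every $\eps>0$ there is $\delta>0$ with the following property. Let $J\subset[n]$ be an interval with $1\le|J|\le\delta n$, and let $\cI\subset[n]$ either contain $J$ or be disjoint from it. Then, with probability tending to one,
\[
|P_\cI Lx|^2\ge\frac1{|J|}\sum_{i\in\cI,\,j\in J}E(L_{ij}^2)-\eps\qquad\text{for all unit vectors }x\in\R^J.
\]
The same holds with $N$ in place of $L$.
\end{lem}

\begin{proof}
Let $k=\min J$. As $L$ is triangular, $v\mapsto x=P_{\{k,\dots,n\}}L^tv$ is a linear bijection of $\R^J$. For a unit vector $v\in\R^J$ put
\[
f_v(A)=\frac{|P_\cI S_kv|^2}{v^tS_kv}=\frac{|P_\cI Lx|^2}{|x|^2}.
\]
On $\cG$ this is Lipschitz in $A$ and in $v$, with a constant $C_1$ that depends only on $C_0$. An orthogonal matrix $O$ which acts only on $\R^J$ commutes with $P_\cI$, and $f_v(OAO^t)=f_{O^tv}(A)$. So Lemma \ref{lem:standard}(i) holds for all the $f_v$ with one common center $c$.

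The unit sphere of $\R^J$ has an $\eps/(6C_1)$-net of at most $(1+12C_1/\eps)^{\delta n}$ points. If $\delta$ is small, a union bound shows that $\sup_v|f_v(A)-c|\le\eps/3$ with probability tending to one. On this event the average $|J|^{-1}\sum_{j\in J}|P_\cI Le_j|^2$ is at most $c+\eps/3$. It never exceeds $\|A\|$, so its mean is at most $c+\eps/3+o(1)$. This proves the claim for $L$. For $N$, repeat the argument with $k=\max J$, the matrix $S'_k$ and $x=P_{[k]}N^tv$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:asymptotic}]
By Lemma \ref{lem:standard}(ii), $\gamma\to1$ and $\beta\to\beta_\infty$. Theorem \ref{thm:main} then gives the two limits in (i). Let $D=\diag(d^\circ)$. Since $d^\circ$ is nondecreasing, $LDL^t$ is a combination of the $S_k$ with nonnegative coefficients of sum $d^\circ_n$. Likewise $ND^{-1}N^t$ is a combination of the $S'_k$ with nonnegative coefficients of sum $1/d^\circ_1$. Both sums are bounded. So Lemma \ref{lem:standard}(i) applies to $\xi^tLDL^t\xi$ and $\xi^tND^{-1}N^t\xi$, uniformly over unit vectors $\xi$. Their means are at most $\gamma\Psi(\beta)$, and Lemma \ref{lem:reduction} completes the proof of (i).

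To prove (ii), fix $\theta\in(0,1)$ with $\theta^5\Psi_\infty\ge\Psi_\infty-\eps$. We shall choose constants $m$, $m'$ and $\rho$ in this order, all independent of $n$ and of the correction.

\smallskip
\emph{Step 1: a problem of fixed size.} Choose $m\ge2$ so that, on each interval $[r(l-1)/m,rl/m]$ with $l\in[m]$, each of the positive functions $\varphi$, $1/\varphi$, $-\varphi'$ and $(1/\varphi)'$ has minimum at least $\theta$ times its maximum. Put $t_l=\varphi(rl/m)$, and for $k,l\in[m]$ let
\[
\alpha_{kl}=\begin{cases}t_{l-1}-t_l,&l<k,\\ t_{k-1},&l=k,\\0,&l>k,\end{cases}
\qquad
\alpha'_{kl}=\begin{cases}0,&l<k,\\ t_k^{-1},&l=k,\\ t_l^{-1}-t_{l-1}^{-1},&l>k.\end{cases}
\]
Apply Lemma \ref{lem:key}, with $m$ in place of $n$, to the sequences $(t_{l-1})_{l\in[m]}$ and $(1/t_l)_{l\in[m]}$ and the constants $g_l=t_l$. It gives
\begin{equation}\label{coarse}
\max_{k}\max\Big\{\sum_l\alpha_{kl}d_l,\ \sum_l\frac{\alpha'_{kl}}{d_l}\Big\}\ge\Psi_\infty\qquad\text{for all }d\in(0,\infty)^m.
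\end{equation}

Split $[n]$ into the intervals $\cI_l=\{i:(l-1)/m<i/n\le l/m\}$. For a multiple $m'$ of $m$, split it in the same way into $m'$ shorter intervals, which we call cells. Let $J\subset\cI_l$ be a cell, and let $[y,y']$ be the limit of $J/T$, so that $y'-y=r/m'$. If $l<k$, Lemmas \ref{lem:moments} and \ref{lem:standard}(ii) give
\[
\frac1{|J|}\sum_{i\in\cI_k,\,j\in J}E(L_{ij}^2)=\frac{|\cI_k|}{|J|}\sum_{j\in J}u_j\longrightarrow\frac{m'}m\big(\varphi(y)-\varphi(y')\big)\ge\theta\alpha_{kl}.
\]
If $l=k$, the left side is at least $\min_{j\in J}s_j$, whose limit is at least $\theta\alpha_{kk}$. The same computation with $v_j$, $\beta_j$ and $1/\varphi$ gives the bounds $\theta\alpha'_{kl}$ for $N$. By Lemma \ref{lem:window} we can therefore fix $m'$ so large that, with probability tending to one,
\begin{equation}\label{cells}
|P_{\cI_k}Lx|^2\ge\theta^2\alpha_{kl}|x|^2,\qquad |P_{\cI_k}Nx|^2\ge\theta^2\alpha'_{kl}|x|^2
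\end{equation}
for all $k$ and $l$, all cells $J\subset\cI_l$ and all $x\in\R^J$.

\smallskip
\emph{Step 2: the spectrum of $\Sigma$.} Let $\rho>1$, and let $\Gamma$ be the diagonal matrix which equals $\rho^{-j}$ on the $j$th cell. Its condition number is less than $M=\rho^{m'}$. Write $\Gamma^{1/2}A\Gamma^{1/2}=U\Lambda U^t$, with $U$ orthogonal and measurable in $A$, and with $\Lambda=\diag(\lambda_1\ge\dots\ge\lambda_n)$. The matrix $Z=L^{-1}\Gamma^{-1/2}U\Lambda^{1/2}$ is orthogonal, and
\[
LZ=\Gamma^{-1/2}U\Lambda^{1/2},\qquad NZ=\Gamma^{1/2}U\Lambda^{-1/2}.
\]
We claim that, if $A\in\cG$, the column $z_i$ of $Z$ is nearly supported on the cell of $i$. By the min-max principle, $C_0^{-1}\le\lambda_i/\Gamma_{ii}\le C_0$. Let $P_-$ and $P_+$ project onto the cells before and after that of $i$. Then
\begin{align*}
\lambda_i&=|\Gamma^{1/2}Lz_i|^2\ge\rho\,\Gamma_{ii}\,|P_-Lz_i|^2,\\
\lambda_i^{-1}&=|\Gamma^{-1/2}Nz_i|^2\ge\rho\,\Gamma_{ii}^{-1}|P_+Nz_i|^2.
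\end{align*}
By triangularity, $P_-z_i=P_-L^{-1}P_-Lz_i$ and $P_+z_i=P_+N^{-1}P_+Nz_i$. Hence $|P_\pm z_i|^2\le C_0^2/\rho$, as claimed.

On $\cG$ the norms of $L$ and $N$ are at most $\sqrt{C_0}$. So, for a large enough constant $\rho$, \eqref{cells} implies
\begin{equation}\label{columns}
|P_{\cI_k}Lz_i|^2\ge\theta^3\alpha_{kl},\qquad |P_{\cI_k}Nz_i|^2\ge\theta^3\alpha'_{kl}
\end{equation}
for all $k$ and $l$ and all $i\in\cI_l$. This holds on an event $\Omega$ which is determined by $A$, and $\Pr(\Omega)\to1$.

\smallskip
\emph{Step 3: a random choice of $\Sigma$ and $K$.} Let $V$ be a Haar orthogonal matrix and let $\cE$ be a diagonal matrix of independent uniform signs. Let $\xi_k$ have independent uniform entries $\pm|\cI_k|^{-1/2}$ on $\cI_k$, and zeros elsewhere. Take all of these independent of one another and of $(A,\omega)$. Put
\[
O=V\cE U^t,\qquad G=O\Gamma^{1/2},\qquad\Sigma=GG^t,\qquad\hS=GAG^t=V\Lambda V^t.
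\]
Given everything except $V$, the matrix $O$ is Haar distributed. So $(O,\xi_k)$ is independent of $(A,\omega)$, and conditionally on $(O,\xi_k)$ the matrix $\hS$ has the correct law for the covariance $\Sigma$.

Write a given correction as $\tS=V\Lambda^{1/2}H\Lambda^{1/2}V^t$. The positive definite matrix $H$ is a function of $(V,\Lambda,\omega)$, and so it does not involve $\cE$. Define
\begin{align*}
\Phi_k&=\xi_k^tG^{-1}\tS(G^t)^{-1}\xi_k=\xi_k^t\,LZ\,\cE H\cE\,Z^tL^t\,\xi_k,\\
\Phi'_k&=\xi_k^tG^t\tS^{-1}G\xi_k=\xi_k^t\,NZ\,\cE H^{-1}\cE\,Z^tN^t\,\xi_k.
\end{align*}
Then $\Phi_k=Q_K^{-1}$ for $K=\{(G^t)^{-1}\xi_k\}$, and $\Phi_k'=Q_K$ for $K=\{x:(G\xi_k)^tx=1\}$.

Let $E'$ denote expectation given $(A,V,\omega)$, and let $d_l$ be the average of $H_{ii}$ over $i\in\cI_l$. The average of $(H^{-1})_{ii}$ over $\cI_l$ is at least $1/d_l$. For large $n$ we have $|\cI_l|\ge\theta|\cI_k|$ for all $k$ and $l$. On $\Omega$, \eqref{columns} therefore gives
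\begin{equation}\label{conditional}
\begin{aligned}
E'(\Phi_k)&=\frac1{|\cI_k|}\sum_iH_{ii}\,|P_{\cI_k}Lz_i|^2\ge\theta^4\sum_l\alpha_{kl}d_l,\\
E'(\Phi'_k)&=\frac1{|\cI_k|}\sum_i(H^{-1})_{ii}\,|P_{\cI_k}Nz_i|^2\ge\theta^4\sum_l\frac{\alpha'_{kl}}{d_l}.
\end{aligned}
\end{equation}

\smallskip
\emph{Step 4: the two bounds.} Put $\bar d=E(d\mid\Omega)$. If some $\bar d_k$ is infinite, then so is $E(\Phi_k)$. Otherwise, apply Jensen's inequality to \eqref{conditional} and use \eqref{coarse} at $\bar d$. In both cases one of the $2m$ variables $\Phi_k,\Phi'_k$ has mean at least $\Pr(\Omega)\theta^4\Psi_\infty$, which is at least $\theta^5\Psi_\infty$ for large $n$. Conditioning on $(O,\xi_k)$ fixes $\Sigma$ and $K$, and the first bound in (ii) follows.

A positive semidefinite quadratic form in independent uniform signs has second moment at most three times its squared mean. Use this first for $\cE$ and then for $\xi_k$. It shows that each $\Phi$ among the $2m$ variables satisfies $E'(\Phi^2)\le9E'(\Phi)^2$. By the Paley--Zygmund inequality, $\Phi\ge\theta E'(\Phi)$ with conditional probability at least $(1-\theta)^2/9$. On $\Omega$, \eqref{coarse} and \eqref{conditional} show that some $E'(\Phi)$ is at least $\theta^4\Psi_\infty$. Thus
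\[
\sum_\Phi\Pr(\Phi\ge\theta^5\Psi_\infty)\ge\Pr(\Omega)\,\frac{(1-\theta)^2}9.
\]
For large $n$, one of the $2m$ terms is at least $p_0=(1-\theta)^2/(20m)$. Conditioning on $(O,\xi_k)$ again gives the second bound.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Maximum Likelihood Estimator (MLE)}

Let $B=I_T$ and $q=T-n-1$, so that $\beta=T/q$. Now $\hS$ is a sufficient statistic, and every estimator built from $Y$ has the same law as a randomized correction. So $\Delta_*$ is the minimax distortion over \emph{all} positive definite estimators of $\Sigma$. It can be computed exactly.

\begin{theo}\label{thm:MLE}
Let $B=I_T$, $n\ge2$ and $T\ge n+2$. If $4n\le3T-2$, then $\Delta_*=\sqrt{T/q}$. If $4n>3T-2$, then, with $p=\lfloor T/2\rfloor$,
\[
\Delta_*=\sqrt{\frac{T-1-p}{p}}+\sum_{l=2q}^{p-1}\frac1{\sqrt{l(l+1)}}+\sqrt{\frac{2q+1}{2q}}\ <\ \sqrt{\frac Tq}.
\]
In the second case the minimum is attained by $\tS_d$, where $T^2/d_j^2$ is the point of the interval $[2q(2q+1),\,p(T-1-p)]$ nearest to $(T-j)(T-j-1)$.
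\end{theo}

\begin{proof}
By Bartlett's decomposition, $TL_{jj}^2$ has the law $\chi^2_{T-j+1}$. So $s_j=(T-j+1)/T$ and $\beta_j=T/(T-j-1)$. For $1<j<n$ this gives
\[
u_j=\frac1T,\qquad v_j=\frac{T}{(T-j)(T-j-1)}.
\]
As $v_j/u_j$ increases on this range, minimizing the right side of \eqref{F} over $d_2,\dots,d_{n-1}\in[d_-,d_+]$ produces a nondecreasing vector. For nondecreasing $d$, \eqref{increments} shows that $a(d)+b(d)=a_n(d)+b_1(d)=F(d)$. Hence $2\Delta_*$ is the minimum of the convex function $F$ over nondecreasing positive vectors. Put
\[
\partial_k=\sum_{j\le k}\big(u_j-v_j/d_j^2\big).
\]
By summation by parts, a nondecreasing $d$ is a minimizer if and only if $\partial_k\le0$ for all $k$, with equality for $k=n$ and whenever $d_k<d_{k+1}$.

For the constant vector $d_j=\sqrt{T/q}$ we have $\partial_n=0$, and $\partial_k=k/T-q/(T-k-1)$ for $k<n$. It is a minimizer if and only if
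\begin{equation}\label{criterion}
k(T-k-1)\le Tq\qquad(1\le k<n).
\end{equation}
The condition $4n\le3T-2$ means $4q\ge T-2$. It implies $k(T-k-1)\le(T-1)^2/4\le Tq+1/4$. Since both sides of \eqref{criterion} are integers, \eqref{criterion} holds.

Now suppose that $4q\le T-3$. Put $k_0=T-1-p$ and $k_1=T-1-2q$. Then $1\le k_0<k_1<n$, and $k_0p$ is the maximum of $k(T-k-1)$ over the integers. As $k_0p\ge T(T-2)/4>Tq$, condition \eqref{criterion} fails, and $\Delta_*<\sqrt{T/q}$.

The vector in the statement is nondecreasing. We have $d_j^2=T^2/(k_0p)$ for $j\le k_0$, $d_j^2=v_j/u_j$ for $k_0<j\le k_1$, and $d_j^2=T^2/(2q(2q+1))$ for $j>k_1$. For $k\le k_0$,
\[
T\partial_k=k-\frac{k_0p}{T-k-1}\le0,
\]
with equality at $k_0$. Hence $\partial_k=0$ for $k_0\le k\le k_1$. For $k_1\le k<n$ and $l=T-k-1$,
\[
T(\partial_n-\partial_k)=l+1-2q(2q+1)\Big(\frac1q-\frac1l\Big)=\frac{(2q-l)(2q+1-l)}{l}\ge0,
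\]
with equality at $k_1$. So $\partial_n=0$, and $d$ is a minimizer. The identity $\partial_n=0$ also says that $a(d)=b(d)=\sum_ju_jd_j$. Summing over the three ranges of $j$ gives the formula.
\end{proof}

Theorem \ref{thm:MLE} gives the following values for three of the sizes simulated in \cite{CMS}.
\[
\begin{array}{c|ccc}
(n,T)&\text{scaling, }\sqrt\beta&\text{optimum, }\Delta_*&\text{lower bound, }\Psi(\beta)\\ \hline
(20,25)&2.500&2.466&2.446\\
(200,250)&2.259&2.244&2.243\\
(390,400)&6.667&4.433&4.408
\end{array}
\]
At the extreme $T=n+2$, scaling has distortion $\sqrt{n+2}$, while $\Delta_*=\log n+O(1)$.

\begin{remark}
If $B$ is an orthogonal projection, the theorem holds for corrections of $\hS$ with $T$ replaced by the rank of $B$. This covers the centered sample covariance matrix, which is used when the expected returns are unknown.
\end{remark}

\subsection{Exponentially Weighted Moving Average (EWMA)}

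Let $B=\diag(1,\lambda,\dots,\lambda^{T-1})$. For an infinite window, the limiting spectrum of this estimator was computed by Pafka, Potters and Kondor \cite{PPK}. We work in the regime of \cite{CMS}.

\begin{coro}\label{cor:EWMA}
Let $n/T\to r\in(0,1)$ and $(1-\lambda)T\to c\in(0,\infty)$, and put $h=cr=\lim n(1-\lambda)$. Then Theorem \ref{thm:asymptotic} holds with
\[
\beta_\infty=\frac{e^h-1}{h}\cdot\frac{1-e^{-c}}{1-e^{h-c}}.
\]
\end{coro}

\begin{proof}
Assumption (R) holds, and $\nu$ is the law of $ce^{-cx}/(1-e^{-c})$ with $x$ uniform on $[0,1]$. With $\zeta_0=c\,\zeta(r)/(1-e^{-c})$, equation \eqref{MP} reads
\[
r=\int_0^1\frac{\zeta_0e^{-cx}}{1+\zeta_0e^{-cx}}\,dx=\frac1c\log\frac{1+\zeta_0}{1+\zeta_0e^{-c}}.
\]
So $\zeta_0=(e^h-1)/(1-e^{h-c})$, and $\beta_\infty=\zeta(r)/r$ has the stated value.
\end{proof}

This value differs from the EWMA factor in \cite{CMS}, which rests on the formula discussed in Remark \ref{rem:formula}. For long windows, that is, as $c\to\infty$ with $h$ fixed, $\beta_\infty$ tends to $(e^h-1)/h$, which equals $4$ at $h\approx2.34$. So scaling is asymptotically minimax until the number of assets reaches about $2.34$ times the memory $1/(1-\lambda)$. Past that point the gain grows quickly. For fixed $r$ and $h\to\infty$, the limiting distortions of scaling and of $\tS_{d^\circ}$ are
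\[
\sqrt{\beta_\infty}\sim\frac{e^{h/2}}{\sqrt h}\qquad\text{and}\qquad\Psi(\beta_\infty)=h-\log(4h)+2+o(1).
\]
For $h=10$ and a long window they are about $46.9$ and $8.3$.

\section{Conclusion}

Suppose that a single matrix, computed from a compound Wishart estimator, has to predict the optimal risk under every convex constraint. Then its worst-case distortion is at least $\Psi(\beta)$, and the weights enter this bound only through the bias factor. For $\beta\le4$, no filtering or shrinkage improves on the Scaling technique under this criterion. For $\beta_\infty>4$ and under (R), scaling is no longer minimax. Weighting the $j$th Cholesky component by the bias factor for $j$ assets, truncated to $[2,\beta/2]$, lowers the limiting distortion to $2+\log(\beta_\infty/4)$, and no correction does better.

\end{document}
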